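# A note on the sample size needed for factor selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many observations are needed to identify the relevant factors in an additive analysis of variance model. There are $p$ factors with $d$ levels each, and their joint distribution is unknown and unrestricted. The response and the effects are bounded, at most $s$ factors are relevant, and each of these contributes a variance of at least $\rho$ that the others cannot explain. For fixed $p$, $s$ and small fixed $\rho$, the minimax sample size is of order $d^{2/3}$ if $p=1$, of order $d^{6/7}$ if $p=2$ or $s=1<p$, and of order $d/\log d$ in every other case. The last order is attained by a modified backfitting criterion and persists when $\log p\le d^\gamma$ with $\gamma<1$. It becomes $\epsilon d/\log d$ if the design is within a fixed total variation distance $\epsilon>0$ of the uniform one.

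## 1. Introduction

The lasso (Tibshirani, 1996) and the adaptive lasso (Zou, 2006) select individual variables. To select whole factors in the analysis of variance, Yuan and Lin (2006) introduced the group lasso. Wang and Leng (2008) proved, in fixed dimension, that its adaptive version finds the true model and is as efficient as the oracle estimator. Later work allows many groups and large groups (Wei and Huang, 2010; Lounici et al., 2011; Zhang et al., 2026). All these methods select factors by estimating their effects. For a factor with $d$ levels, estimation takes at least of order $d$ observations, even for an oracle.

This leaves open how many observations selection itself requires. The question matters most when factors have many levels, such as courses and instructors, and such designs are seldom balanced or orthogonal. We answer it with no condition on the design. Suppose that the response and the effects are bounded, and that at most $s$ of the $p$ factors are relevant, each with a signal above a small fixed constant. For fixed $p$ and $s$, the necessary and sufficient sample size is

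$$
n^*\asymp
\begin{cases}
d^{2/3}, & p=1,\\
d^{6/7}, & p=2\ \text{ or }\ s=1<p,\\
d/\log d, & p\ge 3\ \text{ and }\ s\ge2.
\end{cases}
\tag{1.1}
$$

Thus the true model can be found when almost all levels have never been observed. The saving over estimation is a power of $d$ in the first two cases and exactly one logarithm in the third.

The closest earlier work is of two kinds. In regression, some quantities can be learned before the coefficients can (Verzelen and Gassiat, 2018; Ramesh et al., 2019). In particular, Kong and Valiant (2018) estimate explained variance to a fixed accuracy from $d^{1-c}$ observations, under norm bounds, when the predictor is a linear image of independent variables. Dummy variables are not of that form, and (1.1) excludes such a saving for general factor selection.

In distribution testing, $d^{2/3}$ is the order for comparing two distributions (Valiant, 2011; Chan et al., 2014), so the case $p=1$ is essentially known. Canonne et al. (2018) found the order $d^{6/7}$ for testing independence of two *binary* variables given a third with $d$ levels. We adapt their lower bound, and show that additivity makes this order attainable when the tested factor also has $d$ levels. The order $d/\log d$ is known for entropy and support size (Valiant and Valiant, 2011; Wu and Yang, 2019). Related lower bounds cover approximate null hypotheses (Canonne et al., 2022) and unrestricted alternatives (Blais et al., 2021). Here both competing models must be exactly additive, which calls for a different construction. To our knowledge the third line of (1.1), our main result, is new in both directions.

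Section 2 describes the model and two selection methods. Section 3 states the results, and the Appendix proves them.

## 2. Factor selection with many levels

### 2.1. Model and notations

Let $(z_i,y_i)$, $1\le i\le n$, be independent copies of $(Z,Y)$, where $Z=(Z_1,\dots,Z_p)\in\{1,\dots,d\}^p$ and $|Y|\le1$. The law of $Z$ is called the design. We assume that

$$
\mu(Z)=E(Y\mid Z)=f_0+\sum_{j\in S}f_j(Z_j),\qquad |S|\le s,\qquad |f_0|,\ |f_j|\le B. \tag{2.1}
$$

This is the grouped linear model with one group of dummy variables for each factor. We treat the intercept as the effect of a factor $Z_0$ with a single level.

Write $q_{ja}=P(Z_j=a)$ and $P_jg=E\{g(Z,Y)\mid Z_j\}$. The inner product and norm of $L^2(P)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. For $T\subset\{1,\dots,p\}$, let $\mathcal H_T$ be the space of all functions $g_0+\sum_{j\in T}g_j(Z_j)$. The signal of factor $j$ is

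$$
\Delta_j=\inf\big\{\|\mu-g\|^2:\ g\in\mathcal H_{\{1,\dots,p\}\setminus\{j\}}\big\}.
$$

We assume that $\Delta_j\ge\rho$ for all $j\in S$. Then $S=\{j:\Delta_j>0\}$, so the true model is identified and does not depend on the coding.

Let $\mathcal P$ be the class of all such laws. Let $\mathcal P_\epsilon$ be the subclass whose design is within total variation (TV) distance $\epsilon$ of the uniform law on $\{1,\dots,d\}^p$, so that $\mathcal P_1=\mathcal P$. Define $n^*_\epsilon$ as the least $n$ for which some, possibly randomized, selector satisfies $\sup_{\mathcal P_\epsilon}P(\hat S\ne S)\le1/3$. Put $n^*=n_1^*$. Throughout, $s\ge1$, $B\ge1$ and $0<\rho\le1$ are fixed and known, and $d\to\infty$.

Both methods divide the sample into batches whose sizes are independent Poisson variables with mean $m$. The expected total is at most $n/2$. If the total exceeds $n$, the method returns the empty set. This event has vanishing probability and is ignored below.

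### 2.2. The extrapolated backfitting criterion

Ordinary backfitting (Buja et al., 1989) repeatedly subtracts level means from the residuals. When $n\ll d$, most level means are missing. We compensate by reweighting those that are present, in the spirit of the estimators of unseen species of Good and Toulmin (1956) and Orlitsky et al. (2016).

For an integer $K\ge1$, let

$$
w(N)=1-(-1)^N\binom KN .
$$

Thus $w(0)=0$, and $w(N)=1$ for $N>K$. Suppose that batch $t$ has $N$ observations at level $a$ of factor $j$. For a function $g(z,y)$, define $(\hat P_j^{(t)}g)(a)$ as $w(N)$ times the mean of $g$ over those observations, and as zero if $N=0$.

For a candidate model $T$ with $|T|\le s$, start from $\hat e_0(z,y)=y$ and set

$$
\hat e_t(z,y)=\hat e_{t-1}(z,y)-\frac1{2(s+1)}\sum_{j\in T\cup\{0\}}(\hat P_j^{(t)}\hat e_{t-1})(z_j),\qquad 1\le t\le k.
$$

Let $\hat R(T)$ be the mean of $y\,\hat e_k(z,y)$ over batch $k+1$, or zero if that batch is empty. The selected model is

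$$
\hat S=\arg\min_{|T|\le s}\Big\{\hat R(T)+\frac{\rho|T|}{2s}\Big\}. \tag{2.2}
$$

Each $\hat R(T)$ takes $O(n+d)$ arithmetic operations. The fitted effects may be very inaccurate, and only the average $\hat R(T)$ needs to be stable.

### 2.3. Tuning parameter selection

Fix $0<\gamma<1$ such that $\log p\le d^\gamma$. We use

$$
\delta=\frac{\rho}{8s},\qquad 
k=\Big\lceil\frac{8(s+1)^2B^2}{\delta^2}\Big\rceil,\qquad 
K=\Big\lceil\frac{1-\gamma}{4k}\log d\Big\rceil,\qquad 
m=\frac{n}{2(k+1)}. \tag{2.3}
$$

These values are chosen for the proofs and have not been optimized.

### 2.4. A paired statistic for few factors

With only one factor to adjust for, exact contrasts are available. Take three batches with $m=\min(n,d)/6$. To test factor $j$ given factor $j'$, pair the observations of the first batch within each level of $j'$, in order of arrival. Define $U\in\mathbb R^d$ by

$$
v^\top U=\sum_{\text{pairs }(i,i')}(v_{z_{ij}}-v_{z_{i'j}})(y_i-y_{i'}),\qquad v\in\mathbb R^d .
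$$

Obtain $U'$ in the same way from the second batch. Let $N_a$ count level $a$ of factor $j$ in the third batch, and put

$$
\hat D_{jj'}=\sum_a\frac{U_aU_a'}{1+N_a},\qquad 
D_0=\frac{\rho^2m^2}{18B^2d},\qquad 
D_1=\frac{\rho^4m^4}{288B^2d^3}.
$$

The division by $1+N_a$ is the flattening device of Diakonikolas and Kane (2016). If $p=1$, the factor is selected when $\hat D_{10}>D_0/2$. If $p\ge2$, factor $j$ is selected when $\hat D_{jj'}>D_1/2$ for every $j'\in\{1,\dots,p\}\setminus\{j\}$.

## 3. Theoretical properties

**Theorem 1** (*Selection Consistency*). *Let $\log p\le d^\gamma$ with $0<\gamma<1$ fixed. There is a constant $C=C(s,B,\rho,\gamma)$ such that, if $n\ge Cd/\log d$, the selector (2.2) satisfies $\sup_{\mathcal P}P(\hat S\ne S)\to0$.*

No eigenvalue or balance condition is needed. Under the uniform design, a sample of size $Cd/\log d$ misses all but a vanishing fraction of the levels. Hence selection can be uniformly consistent where even oracle estimation cannot. The next result shows that no method does better.

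**Theorem 2** (*Lower Bound*). *Let $p\ge3$, $s\ge2$ and $\rho\le1/8$. There is an absolute constant $c>0$ such that, for each fixed $0<\epsilon\le1$ and $n\le c\,\epsilon d/\log d$,*

$$
\liminf_{d\to\infty}\ \inf_{\hat S}\ \sup_{\mathcal P_\epsilon}P(\hat S\ne S)\ge\frac12 .
$$

*This remains true if it is known that $S$ is $\{1,3\}$ or $\{2,3\}$ and that $\operatorname{var}(Y\mid Z)=1/4$.*

The idea is as follows. Link two observations when they share a level. For $n\ll d$, a sample from the uniform three-factor design breaks into small trees, and those with $r$ observations have relative frequency about $(n/d)^{r-1}$. We add to the design small tree-shaped blocks on which both models hold exactly. These blocks supply whichever trees one model produces less often than the other. Supplying one tree costs about $(\log d)^{r-1}$ observations, so the total cost is small when $n\log d/d$ is small.

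**Theorem 3** (*Optimal Sample Size*). *Let $3\le p\le\exp(d^\gamma)$ with $0<\gamma<1$ fixed, $s\ge2$ and $\rho\le1/8$. There are positive constants $c$ and $C$, not depending on $\epsilon$, such that for each fixed $0<\epsilon\le1$ and all large $d$,*

$$
c\,\frac{\epsilon d}{\log d}\le n_\epsilon^*\le C\,\frac{\epsilon d}{\log d}.
$$

Taking $\epsilon=1$ gives the third line of (1.1). The remaining cases are easier by a power of $d$.

**Theorem 4** (*Polynomial Savings*). *Let $p$ be fixed and $\rho\le1/400$.*

*(a) If $p=1$, then $n^*\asymp d^{2/3}$.*

*(b) If $p=2$, or if $s=1<p$, then $n^*\asymp d^{6/7}$.*

*(c) For the exactly uniform design, $n_0^*=O(\sqrt d)$ for every $s$.*

By Theorems 3 and 4(c), any fixed departure from the uniform design can raise the requirement from $O(\sqrt d)$ to $d/\log d$, although the additive model remains exactly true.

The lower bounds are worst-case statements. The designs in Theorem 2 can be given full support by mixing in the uniform design with weight $o(1/n)$, so a nonsingular design covariance does not help. They are, however, strongly confounded on a set of small probability, and their responses are discrete. We do not determine the sample size under a uniform eigenvalue bound or under normal errors.

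## Appendix

Positive constants $c$ and $C$ may change from line to line. Symbols introduced within a proof are local to it.

Let $\psi(\lambda)=Ew(N)$ for $N\sim\mathrm{Poi}(\lambda)$. In a Poisson batch, the observations at different levels of a factor are independent. Given their number, those at one level are a random sample from the conditional law. Therefore $E\hat P_jg=Q_jg$, where

$$
Q_jg=\psi(mq_{jZ_j})\,P_jg .
$$

**Lemma 1.** *We have $0\le\psi\le2$ and $\psi(\lambda)\ge c\min(1,K\lambda)$. Moreover, $\psi(\lambda)\ge1/2$ when $K\lambda\ge2$.*

**Proof.** By definition, $1-\psi(\lambda)=e^{-\lambda}L_K(\lambda)$, where $L_K$ is the Laguerre polynomial. By Szegő (1975, (5.4.1)), this equals $EJ_0(2\sqrt{\lambda W})$. Here $J_0$ is the Bessel function and $W$ is a standard gamma variable with shape $K+1$.

We have $|J_0(x)|\le\min\{1,(2/\pi x)^{1/2}\}$ (Szegő, 1975, Theorem 7.31.2) and $EW^{-1}=1/K$. Jensen's inequality gives

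$$
|1-\psi(\lambda)|\le\min\{1,\pi^{-1/2}(K\lambda)^{-1/4}\},
$$

which proves the first and last claims. The second follows from $1-J_0(x)\ge c\min(1,x^2)$ and $P(W\ge K/2)\ge1/2$. □

**Lemma 2.** *For fixed functions $u,g$ bounded by one and $v>0$,*

$$
P\{|\langle u,(\hat P_j-Q_j)g\rangle|>v\}\le2\exp\{-cmv^2/(K4^K)\}.
$$

**Proof.** For $q_{ja}>0$, put $\lambda=mq_{ja}$ and $X_a=\hat P_jg(a)-P_jg(a)$. Since $|w|\le2^K$, we have $|X_a|\le2^{K+1}$. We claim that

$$
P(|X_a|>v)\le3\exp\{-\lambda v^2/(32K4^K)\}.
$$

Only $v\le2^{K+1}$ needs attention. If $\lambda\le2K$, the right side exceeds one. Otherwise, the count $N$ at level $a$ exceeds $\lambda/2>K$ except with probability $e^{-\lambda/8}$. On that event $w(N)=1$, and Hoeffding's inequality gives the bound $2e^{-\lambda v^2/4}$. The claim follows.

Thus the variables $X_a-EX_a$ are independent and sub-Gaussian with variance proxies $CK4^K/(mq_{ja})$. The inner product equals $\sum_aq_{ja}P_ju(a)(X_a-EX_a)$, so it has variance proxy $CK4^K/m$. □

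**Proof of Theorem 1.** Fix $T$ with $|T|\le s$, and let

$$
A=\frac1{2(s+1)}\sum_{j\in T\cup\{0\}}Q_j,\qquad R(T)=\langle Y,(I-A)^kY\rangle .
$$

By Lemma 1, $A$ is self-adjoint and $0\preceq A\preceq I$. It vanishes on $\mathcal H_T^\perp$. With $\sigma^2=\|Y-\mu\|^2$, it follows that

$$
R(T)=\sigma^2+\langle\mu,(I-A)^k\mu\rangle\ge\sigma^2+\rho\, I(S\not\subset T). \tag{A.1}
$$

Next take $T=S$. Call level $a$ of factor $j$ rare if $mq_{ja}<2/K$. The rare levels of a factor have total probability at most $2d/(mK)$, and $\psi\ge1/2$ at the other levels. For $\|g\|\le1$, splitting $f_j$ accordingly gives

$$
|\langle f_j,g\rangle|\le B\{2d/(mK)\}^{1/2}+B\{2\langle g,Q_jg\rangle\}^{1/2}.
$$

Sum over $j\in S\cup\{0\}$ and apply the Cauchy–Schwarz inequality. For $g=(I-A)^k\mu$ we have $\langle g,Ag\rangle\le\max_{0\le x\le1}x(1-x)^{2k}\le1/(2k)$. Hence

$$
R(S)-\sigma^2\le(s+1)B\big[\{2d/(mK)\}^{1/2}+(2/k)^{1/2}\big]\le\delta, \tag{A.2}
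$$

provided that $mK\ge kd$. This holds when the constant in the theorem is large enough.

It remains to control the random error. Put $u_t=(I-A)^{k-t}Y$. Then $|u_t|\le2^k$ and $|\hat e_t|\le2^{Kt}$, and telescoping gives

$$
\langle Y,\hat e_k\rangle-R(T)=-\frac1{2(s+1)}\sum_{t=1}^k\ \sum_{j\in T\cup\{0\}}\langle u_t,(\hat P_j^{(t)}-Q_j)\hat e_{t-1}\rangle .
$$

Apply Lemma 2 to each term, conditionally on the earlier batches, and apply Hoeffding's inequality to the last batch. With constants depending on $(s,B,\rho)$, we obtain

$$
P\{|\hat R(T)-R(T)|>\delta\}\le C\exp\{-cm/(K4^{Kk})\}.
$$

By (2.3), $4^{Kk}\le4^kd^{(1-\gamma)/2}$. Thus $m/(K4^{Kk})$ is at least a constant times $d^{(1+\gamma)/2}/\log^2d$, which is of larger order than $\log p$. There are at most $(p+1)^s$ candidates. Therefore $\max_T|\hat R(T)-R(T)|\le\delta$ with probability tending to one, uniformly over $\mathcal P$.

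On this event, use (A.1) and (A.2). If $T\supsetneq S$, its criterion exceeds that of $S$ by at least $\rho/(2s)-3\delta>0$. If $S\not\subset T$, the excess is at least $\rho/2-3\delta>0$. Hence $\hat S=S$. □

The lower bounds need some terminology. A *cell* specifies one level of each factor. The *pattern* of a sample is the multiset of its observations, up to renaming the levels of each factor. We build finite measures on pairs (cell, response) as sums of *blocks*, and different blocks use disjoint levels. The total mass of a block is its *intensity*. Any factor not mentioned in a construction is independent and uniform, which changes neither the other signals nor the distance from uniformity.

**Lemma 3.** *For $h=1,2$, let $\nu_h$ be a random finite measure on cells and responses, and let $n\to\infty$. Suppose that, with probability tending to one, $\nu_h$ uses at most $d$ levels of each factor, has mass at least $2n$, and after normalization lies in $\mathcal P_\epsilon$ with true model $S_h$, where $S_1\ne S_2$. Let $\mathcal L_h$ be the unconditional law of the pattern of a Poisson sample with mean measure $\nu_h$. Then every selector using at most $n$ observations has maximal error at least $\{1-\mathrm{TV}(\mathcal L_1,\mathcal L_2)\}/2-o(1)$.*

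**Proof.** Given the pattern, name its levels by independent uniform injections into $\{1,\dots,d\}$, and draw $n$ of its observations without replacement. Outside an event of probability $o(1)$, the result is a random sample from a randomly renamed version of the normalized $\nu_h$. Renaming preserves $\mathcal P_\epsilon$ and the true model. A selector therefore gives a test of $\mathcal L_1$ against $\mathcal L_2$, and the two errors of any test sum to at least $1-\mathrm{TV}(\mathcal L_1,\mathcal L_2)$. □

Two Poisson processes on a countable set, with mean measures $\alpha$ and $\beta$, have Hellinger affinity $\exp\{-\sum(\sqrt\alpha-\sqrt\beta)^2/2\}$. Consequently, their laws satisfy

$$
\mathrm{TV}^2\le\sum\frac{(\alpha-\beta)^2}{\alpha+\beta}\le\|\alpha-\beta\|_1, \tag{A.3}
$$

where $\|\cdot\|_1$ is the total absolute mass of a signed measure.

The next lemma imitates exactly one observation by a signed mixture of Poisson counts. It is a form of Chebyshev moment matching (see Wu and Yang, 2019), with a damping factor that keeps the first absolute moment bounded. We write $\delta_i$ for the point mass at $i$.

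**Lemma 4.** *For each integer $\ell\ge2$, there is a finitely supported signed measure $\chi$ on $[0,\ell/20]$ such that*

$$
\|\chi\|_1\le C\ell,\qquad\int\lambda\,d|\chi|\le14,\qquad\Big\|\int\mathrm{Poi}(\lambda)\,d\chi-\delta_1\Big\|_1\le C\ell e^{-\ell}.
$$

**Proof.** Write $\lambda=(\ell/20)\sin^2\theta$. Then $\Phi(\lambda)=\{\sin(\ell\theta)/(\ell\sin\theta)\}^2$ is a polynomial of degree $\ell-1$ with $\Phi(0)=1$. Let $\lambda_i$ correspond to $\theta=i\pi/(4\ell)$, for $0\le i\le2\ell$. Since $\sin\theta\ge i/(2\ell)$ at these points, $\Phi(\lambda_i)\le4/i^2$ and $\lambda_i\ge1/(80\ell)$ for $i\ge1$.

By the discrete orthogonality of cosines, every polynomial $F$ of degree below $2\ell$ satisfies

$$
F(0)=2\sum_{i=1}^{2\ell-1}(-1)^{i+1}F(\lambda_i)-F(\lambda_{2\ell}).
$$

Apply this to $F(\lambda)=\Phi(\lambda)\lambda^{r-1}$. It gives numbers $c_1,\dots,c_{2\ell}$, with $|c_i|\le8/i^2$, such that $\sum_ic_i\lambda_i^{r-1}=I(r=1)$ for $1\le r\le\ell$.

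Let $\chi$ put mass $c_i/\lambda_i$ at $\lambda_i$ for $i\ge1$, and choose its mass at zero so that $\int d\chi=1$. The first two bounds follow. The moments of $\chi$ of orders $0$ and $1$ equal one, and those of orders $2,\dots,\ell$ vanish.

Now integrate the convolution series $\mathrm{Poi}(\lambda)=\sum_{r\ge0}\lambda^r(\delta_1-\delta_0)^{*r}/r!$. The terms with $r\le\ell$ sum to $\delta_1$. The remainder has norm at most $\|\chi\|_1\sum_{r>\ell}(\ell/10)^r/r!\le\|\chi\|_1e^{-\ell}$. □

**Proof of Theorem 2.** We construct measures $\nu_h$ on three factors with true models $S_h=\{h,3\}$, for $h=1,2$. Put

$$
b=2/5,\qquad \ell=\lceil3\log d\rceil,\qquad x=(1-\epsilon/10)d,\qquad\eta=c_0\epsilon/\ell,
$$

where $c_0$ is a small absolute constant. All constants $C$ in this proof are absolute and do not depend on $c_0$. In a cell with mean $u\in[-2b,2b]$, the response has the law

$$
\kappa_u(\pm1)=(u\pm1/2)^2/2,\qquad\kappa_u(0)=3/4-u^2 .
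$$

This law has mean $u$ and variance $1/4$, and it is a quadratic polynomial in $u$.

A *tree* is a set of levels and cells whose incidence graph is a tree. Let $\mathcal G_r$ be the set of trees with $r$ cells, up to renaming. Thus $\mathcal G_0$ consists of three isolated levels, one for each factor. A tree in $\mathcal G_r$ has $2r+1$ levels. Its incidence graph has $3r+1$ nodes of four kinds, so $|\mathcal G_r|\le C^r$ for $r\ge1$.

*Step 1. The main block.* For each $r\ge0$ and $G\in\mathcal G_r$, take an independent Poisson number of copies of $G$, with mean

$$
\alpha_G=\frac{x\eta^r}{|\mathrm{Aut}\,G|}=\frac{x^{2r+1}\theta^r}{|\mathrm{Aut}\,G|},\qquad\theta=\eta/x^2 .
$$

Here $\mathrm{Aut}\,G$ is the group of renamings that preserve $G$. Let $F$ be the resulting forest, and let $M=(M_1,M_2,M_3)$ count its levels. Trees with $r\ge1$ contribute $O(x\eta)$ levels in expectation, so $M_j=x\{1+o_p(1)\}$.

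The main block of $\nu_h$ has $M_j$ levels of factor $j$ and gives mass $\theta$ to each of its $M_1M_2M_3$ cells. The levels of factors $h$ and $3$ receive independent effects $\pm b$ with equal probabilities. The mean of a cell is the sum of its two effects. The block depends on $F$ only through $M$.

The probability of a forest $F$ with $r$ cells is proportional to $x^{M_1+M_2+M_3}\theta^r/|\mathrm{Aut}\,F|$. On fixed sets of levels, $F$ has $M_1!M_2!M_3!/|\mathrm{Aut}\,F|$ realizations. Therefore, given $M$, the forest $F$ is distributed as the cells of a Poisson sample from the main block, up to renaming, conditioned on having no cycle. A cycle here refers to the incidence graph of observations and levels, so a repeated cell counts as one.

When all $M_j\le2x$, the expected number of cycles is at most

$$
\sum_{i\ge2}(6x)^i(2x\theta)^i=\sum_{i\ge2}(12\eta)^i=o(1).
$$

The conditioning thus changes the law by $o(1)$ in total variation.

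For $G\in\mathcal G_r$, let $p_{h,G}$ be the law of its vector $\mathbf u=(u_1,\dots,u_r)$ of cell means under the random effects. Let $\mathcal L_{G,\mathbf u}$ be the law of the pattern with exactly one observation in each cell of $G$ and independent responses from $\kappa_{u_1},\dots,\kappa_{u_r}$. Effects on different trees are independent. Hence, up to $o(1)$ in total variation, the connected components of the sample from the main block form a Poisson process with mean measure

$$
\beta_h=\sum_{r\ge1}\sum_{G\in\mathcal G_r}\alpha_G\sum_{\mathbf u}p_{h,G}(\mathbf u)\,\mathcal L_{G,\mathbf u}. \tag{A.4}
$$

The terms with $r=1$ are the same for $h=1$ and $h=2$.

*Step 2. Blocks that satisfy both models.* A *neutral block* consists of a tree, a nonnegative mass for each of its cells, and effects $f(a)\in\{-b,0,b\}$ on its levels. We require $f(a_1)=f(a_2)$ in every cell $(a_1,a_2,a_3)$, and give that cell the mean

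$$
f(a_1)+f(a_3)=f(a_2)+f(a_3).
$$

For a signed measure $\Gamma$ on neutral blocks, let $\mathcal O\Gamma$ be the corresponding mixture of the laws of their Poisson patterns. We claim that, for each $G\in\mathcal G_r$ with $r\ge1$ and each $\mathbf u\in[-2b,2b]^r$, there is a finitely supported $\Gamma_{G,\mathbf u}$ with

$$
\|\Gamma_{G,\mathbf u}\|_1\le(C\ell)^r,\qquad
\int(\text{intensity})\,d|\Gamma_{G,\mathbf u}|\le C^r\ell^{r-1},\qquad
\|\mathcal O\Gamma_{G,\mathbf u}-\mathcal L_{G,\mathbf u}\|_1\le C^r\ell e^{-\ell}. \tag{A.5}
$$

Order the cells so that each one after the first shares exactly one level with its predecessors. A cell has two values to be assigned: the common value $f(a_1)=f(a_2)$, and $f(a_3)$. At cell $t\ge2$, exactly one of them is fixed by the earlier cells; call it $v_t$. At the first cell, set $v_1=f(a_3)=0$. The other value involves only new levels and can be chosen freely.

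Give the three choices $-b,0,b$ the signed weights

$$
\zeta(\zeta-1)/2,\qquad1-\zeta^2,\qquad\zeta(\zeta+1)/2,\qquad\text{where }\zeta=(u_t-v_t)/b\in[-3,3].
$$

Their absolute values sum to at most $17$. They are Lagrange interpolation weights, and $\kappa$ is quadratic. The weighted response law of cell $t$ is therefore exactly $\kappa_{u_t}$, whatever the value of $v_t$.

Let $\omega$ be the signed measure on effects obtained by multiplying these weights. Then $\|\omega\|_1\le17^r$. Summing from the last cell to the first shows that, with one observation per cell, the $\omega$-mixture of the response laws is $\kappa_{u_1}\otimes\dots\otimes\kappa_{u_r}$.

Now weight the $r$ cell masses by $\chi^{\otimes r}$, with $\chi$ from Lemma 4, and set $\Gamma_{G,\mathbf u}=\omega\otimes\chi^{\otimes r}$. The first two bounds in (A.5) follow from that lemma. The mixed law of the cell counts differs from $\delta_1^{\otimes r}$ in norm by at most $(1+C\ell e^{-\ell})^r-1$, which gives the third.

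*Step 3. Cancelling the difference.* Define

$$
\Gamma=\sum_{r\ge2}\sum_{G\in\mathcal G_r}\alpha_G\sum_{\mathbf u}\{p_{1,G}(\mathbf u)-p_{2,G}(\mathbf u)\}\,\Gamma_{G,\mathbf u}.
$$

For small $c_0$, the series converges absolutely. Let $\Gamma=\Gamma^+-\Gamma^-$ be its Jordan decomposition. Complete $\nu_1$ by adding an independent Poisson collection of neutral blocks with mean measure $\Gamma^-$. Complete $\nu_2$ in the same way with $\Gamma^+$.

Up to $o(1)$ in total variation, the two sample patterns are the disjoint unions of the points of Poisson processes with mean measures $\beta_1+\mathcal O\Gamma^-$ and $\beta_2+\mathcal O\Gamma^+$. By (A.4) and (A.5),

$$
\|\beta_1-\beta_2-\mathcal O\Gamma\|_1\le x\ell e^{-\ell}\sum_{r\ge2}(C\eta)^r=o(1).
$$

Thus (A.3) gives $\mathrm{TV}(\mathcal L_1,\mathcal L_2)\to0$.

*Step 4. Membership in $\mathcal P_\epsilon$.* By (A.5), the expected number of levels and the expected intensity of the added blocks are at most

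$$
x\sum_{r\ge2}(C\eta\ell)^r\le Cc_0^2\epsilon^2x
\qquad\text{and}\qquad
x\eta\sum_{r\ge2}C^r(\eta\ell)^{r-1}\le Cc_0\epsilon x\eta,
$$

respectively. A block with $r$ cells has $2r+1$ levels and intensity at most $r\ell$, so both totals have variance $O(x\ell^2)$. Choose $c_0$ small. With probability tending to one, the added blocks then use at most $\epsilon d/20$ levels and have intensity at most $\epsilon x\eta/4$.

The main block has intensity $x\eta\{1+o_p(1)\}$. With probability tending to one, each factor therefore uses at most $d$ levels, and the distance of the design from uniformity is at most $\epsilon/4+3\epsilon/10+o(1)<\epsilon$.

Model (2.1) holds with $S=\{h,3\}$ on every block. The main block has probability at least $4/5-o_p(1)$. Within it the factors are independent, and each of the two effects has variance $b^2-o_p(1)$. Hence $\Delta_h$ and $\Delta_3$ are at least $16/125-o_p(1)$, and $16/125>1/8$. Lemma 3 with $n=\lfloor x\eta/3\rfloor$ proves the theorem. □

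**Proof of Theorem 3.** The lower bound is Theorem 2. By Theorem 1, it suffices to prove the upper bound for $\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. No constant below depends on $\epsilon$.

Extend $\mu$ to all cells by (2.1). The covariance of two bounded functions changes by $O(\epsilon)$ when the design is replaced by the uniform law. Take $K$ from (2.3), and define

$$
g_j=P_j\mu-E\mu,\qquad V_j=\langle Y-EY,Q_j(Y-EY)\rangle=E\{\psi(mq_{jZ_j})g_j^2\},
$$

with $g_j=0$ at levels of probability zero.

If $j\notin S$, then $\operatorname{cov}(\mu,g_j)=0$ under the uniform law. Under the true design, $\|g_j\|^2=\operatorname{cov}(\mu,g_j)=O(\epsilon)$, so $V_j\le C_1\epsilon$.

If $j\in S$, then $\operatorname{cov}(\mu,f_j)=\operatorname{var}(f_j)$ under the uniform law. Under the true design,

$$
B\|g_j\|\ge\operatorname{cov}(\mu,f_j)\ge\operatorname{var}(f_j)-C\epsilon\ge\rho-C\epsilon .
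$$

Levels with $q_{ja}<1/(2d)$ have total probability at most $\epsilon$, and $|g_j|\le2$. For small $\epsilon_0$, Lemma 1 gives $V_j\ge c_1\min(1,mK/d)$. Require also that $3C_1\epsilon_0\le c_1$, and take $m=3C_1\epsilon d/(c_1K)$. Then $V_j\ge3C_1\epsilon$.

Use three batches, with $n=\lceil6m\rceil$. Let $g=Y-\bar y$, where $\bar y$ is the mean response in the first batch. Let $\hat V_j$ be the mean of $g\,\hat P_j^{(2)}g$ over the third. Lemma 2 and Hoeffding's inequality give

$$
P(|\hat V_j-V_j|\ge C_1\epsilon)\le C\exp\{-c\epsilon^2m/(K4^K)\}=o(1/p).
$$

Selecting the factors with $\hat V_j>2C_1\epsilon$ is therefore uniformly consistent. □

**Proof of Theorem 4.** *Upper bounds.* Fix $j,j'$, and write $u=EU$ and $\lambda_a=mq_{ja}$. For $N\sim\mathrm{Poi}(\lambda)$, put

$$
\varphi(\lambda)=2E\lfloor N/2\rfloor=\lambda-(1-e^{-2\lambda})/2\ge\lambda\min(1,\lambda)/3 .
$$

Summing over the levels $b$ of factor $j'$ gives

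$$
v^\top u=\sum_b\varphi(mq_{j'b})\operatorname{cov}(v_{Z_j},\mu\mid Z_{j'}=b). \tag{A.6}
$$

The mean and variance of $\lfloor N/2\rfloor$ are both at most $\lambda$. The contribution of one pair at level $b$ has second moment at most $8E(v_{Z_j}^2\mid Z_{j'}=b)$. Hence $\Sigma=\operatorname{cov}(U)\preceq8\operatorname{diag}(\lambda_a)$.

Condition on the third batch. Put $W=\operatorname{diag}\{1/(1+N_a)\}$ and $V=\sum_a\lambda_a^2/(1+N_a)^2$. Then $\hat D_{jj'}$ has mean $D=u^\top Wu$ and variance

$$
\operatorname{tr}(W\Sigma W\Sigma)+2u^\top W\Sigma Wu\le64V+16D\sqrt V. \tag{A.7}
$$

Furthermore, $EV\le\sum_a\min(\lambda_a^2,2)\le\sqrt2\,m$.

If $\mu$ depends only on $Z_{j'}$, then $D=0$ by (A.6). Suppose instead that $j\in S\subset\{j,j'\}$, and take $v=f_j$. The covariances in (A.6) become $\operatorname{var}(\mu\mid Z_{j'}=b)$. These are at most one, and their expectation is at least $\rho$. For $j'=0$, this gives $f_j^\top u\ge\rho m/3$. For $j'\ge1$, discard the levels with $q_{j'b}<\rho/(2d)$ to obtain $f_j^\top u\ge\rho^2m^2/(12d)$.

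With probability tending to one, $\sum_aN_a\le d$. The Cauchy–Schwarz inequality then gives

$$
D\ge(f_j^\top u)^2/(2dB^2)\ge D_*,
$$

where $D_*=D_0$ for $j'=0$ and $D_*=D_1$ otherwise. By (A.7), in either situation the test with threshold $D_*/2$ errs with probability at most

$$
C\{EV/D_*^2+(EV)^{1/2}/D_*\}+o(1).
$$

This is as small as desired when $m$ is a large multiple of $d^{2/3}$ for $j'=0$, or of $d^{6/7}$ for $j'\ge1$.

In cases (a) and (b), a relevant $j$ satisfies $j\in S\subset\{j,j'\}$ for every $j'$ used. For an irrelevant $j$, the mean depends only on $Z_{j'}$ for at least one $j'$ used. A union bound proves the two upper bounds.

For (c), test every factor with $j'=0$. By independence and (A.6), $u=0$ for $j\notin S$, and $f_j^\top u\ge\rho m/3$ for $j\in S$. Now $V\le m^2/d$, so a large multiple of $\sqrt d$ suffices.

*Lower bounds.* We follow the constructions of Valiant (2011) and Canonne et al. (2018). Put $x=d/10$ and let $0<\eta<1$. A *family* consists of $\mathrm{Poi}(x)$ light blocks of intensity $\eta$ and $\mathrm{Poi}(x\eta)$ heavy blocks of intensity one. All its blocks have the same shape, with at most four categories (cell, response). Heavy blocks are uniform on the categories. Light blocks draw their category probabilities independently from one of two priors.

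Suppose that the priors have equal moments up to degree $r$. The vectors $\mathbf c$ of category counts form a Poisson process, and the two mean measures agree when $|\mathbf c|\le r$. Otherwise they differ by at most $x\eta^{|\mathbf c|}/\mathbf c!$, and both are at least $x\eta e^{-1}4^{-|\mathbf c|}/\mathbf c!$. By (A.3),

$$
\mathrm{TV}^2\le e\sum_{i>r}x\eta^{2i-1}16^i/i!\le Cx\eta^{2r+1}.
$$

For one or two families, taking $\eta=cd^{-1/(2r+1)}$ with small $c$ makes the total variation at most $1/4$. With probability tending to one, fewer than $d$ levels are used. Lemma 3 with $n=\lfloor x\eta/3\rfloor$ then gives $n^*\ge cd^{2r/(2r+1)}$, once the two true models and their signals have been checked.

For (a), use one family of single-level blocks with responses $\pm1$. Light blocks have mean zero under one prior, and mean $\pm1$ with equal probabilities under the other. Thus $r=1$. The true models are $\emptyset$ and $\{1\}$, and in the latter $\Delta_1\to1/2$ in probability.

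For (b), a block has one level of an outer factor and two levels $\xi=\pm1$ of an inner factor. A light block has category probabilities

$$
\tfrac14\{1+t(\xi+y)/4+\xi y/16\},\qquad\xi,y\in\{-1,1\}.
$$

Under the first prior, $t=\pm1$ with equal probabilities. Then $\xi$ and $y$ are independent, so the mean is constant on the block. Under the second prior, $t=-2,0,2$ with probabilities $1/8,3/4,1/8$. The moments agree up to $r=3$. For $t=\pm2$, the inner factor explains a variance of $3/64$ within the block.

Use two families, with inner factors 1 and 2 respectively. Under hypothesis $h$, the family with inner factor $h$ uses the second prior, and the other family uses the first. Then $\mu$ depends only on $Z_h$. Blocks with $t=\pm2$ have total probability $1/16+o_p(1)$, so $\Delta_h\ge3/1024-o_p(1)$, and $3/1024>1/400$. The true models are $\{1\}$ and $\{2\}$, which proves the lower bound for all $p\ge2$ and $s\ge1$. □
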